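# The Price of Edges: A Size–Accuracy Law for Fourier Tensor Networks, Explicit in Grayscale and Uncomputable in Color

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier tensor network (FUTON) represents an image by a cosine series whose coefficient tensor has rank $R$. On an image with edges, its best squared error with a linear head is $O(1/R)$, so the size needed for a target accuracy is set by the constant in this rate. We ask whether that constant can be read off the picture. **In grayscale it can.** For every bounded image of bounded variation, we find the exact leading term of the error, jointly in rank and spectral resolution. It comes from the spectrum of a *rook graph*, which links edge points that share a row or a column. The costs of edges do not add, and the constant is discontinuous in the shape. **In color it cannot.** For mosaics of colored triangles the constant still exists, but no algorithm computes it, even for two channels. The proof reduces the halting problem to low-rank approximation through $\mathrm{MIP}^*=\mathrm{RE}$.

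## 1 Introduction

*Implicit neural representations* (INRs) store a signal as a function of its coordinates. One usually learns how large the model must be by training it. The *Fourier tensor network* (FUTON) of Ashtari et al. [1] allows more. With a linear head, its best error is a truncation error plus a low-rank approximation error, and SVDs bracket the latter before training. Ashtari et al. also measure, in their *edge test*, the rank that one straight edge requires.

This leaves two questions: (1) *what a whole picture costs*, when its edges are many and curved; and (2) *whether color changes the answer*, given that an RGB image adds only a mode of size three to the tensor.

We answer both in the limit of large models. In grayscale, edges in a common row or column share basis functions, and a graph spectrum accounts for the sharing exactly. In color, the sharing can simulate a two-player quantum game. The constant is then uncomputable, so no computable refinement of the bracket of [1] identifies it on all images.

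**Contributions.**

- **Grayscale law:** We prove an exact asymptotic formula for the best FUTON's error on every bounded image of bounded variation (Thm. 1). It includes a Weyl law for the singular values of every such kernel.
- **Color law:** For triangle mosaics with any number of channels, $R$ times the best squared error converges (Prop. 1).
- **Uncomputability:** No algorithm approximates this limit to a prescribed precision, already for two channels (Thm. 2).
- **Closed forms:** We evaluate the grayscale law on several shapes. An arbitrarily small stretch of a diamond can raise its limiting error by 2.1 dB (Sec. 5).

**Notation.** We write $\|\cdot\|$ for the $L^2$ or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the trace norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, length is $\mathcal H^1$, and $[X,B]=XB-BX$. Projections are orthogonal.

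## 2 Related Work

**Separated Representations.** FUTON is a separated representation [2] in a fixed basis. Approximation theory for such formats mostly gives rates under smoothness assumptions [3]. For images of bounded variation, the rate $O(1/R)$ follows from Cohen et al. [4], because Haar wavelets have rank one. These results do not identify the constant. The truncation term in our law is a form of Wiener's theorem on jumps, close to a formula of Poliakovsky [5]. The new part is the rank term.

**Singular Values of Integral Operators.** Exact asymptotics are classical for kernels that are singular on the diagonal [6, 7]. Khromov [8] studied eigenfunction expansions for kernels that jump along the sides and diagonals of a square grid, which is the geometry of our mosaics. We know of no earlier law for arbitrary jump sets. Our proof uses Szegő's method of moments, with approximation steps as in the theory of locally Toeplitz matrices [9]. Closed branching orbits play a similar role in the Weyl laws of [10]. The row–column dynamics on a convex curve goes back to John [11], and graph energy to Gutman [12].

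**Hardness of Tensor Problems.** Tensor rank and best low-rank approximation are NP-hard [13], and exact rank over the integers is undecidable [14]. Over the reals, each finite problem is decidable. Our result concerns a limit of real approximation problems with only two slices. It rests on the theorem of Ji et al. [15]. The reduction borrows the typical rank of matrix pencils [16], an identity for differences of projections used in [17], and Connes' argument for choosing a spectral cutoff [18].

## 3 Preliminaries

### 3.1 Fourier Tensor Networks

Let $\varphi_0=1$ and $\varphi_k(x)=\sqrt2\cos(\pi kx)$. A FUTON with a linear head, spectral resolution $K=(K_1,K_2)$ and rank $R$ is a function
$$\hat s(x,y)=\sum_{r=1}^R u_r(x)\,v_r(y)\,\mathbf c_r,\qquad \mathbf c_r\in\mathbb R^D,$$
where $u_r$ lies in the span of the first $K_1$ cosines and $v_r$ in the span of the first $K_2$. For an image $s:(0,1)^2\to\mathbb R^D$, put $e(K,R)=\inf\|s-\hat s\|^2$. We allow $K_c=\infty$, and write $e(R)$ when both resolutions are infinite.

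For $D=1$, let $W=(w_{kl})$ be the matrix of cosine coefficients and $W_K$ its leading $K_1\times K_2$ block. Parseval's identity and the Eckart–Young theorem give [1, Prop. 1]
$$e(K,R)=\big(\|W\|^2-\|W_K\|^2\big)+\sum_{i>R}\sigma_i(W_K)^2. \tag{1}$$

### 3.2 Images of Bounded Variation

A scalar image has *bounded variation* (BV) if its gradient $Ds$ is a finite measure. We use the following standard facts [19, Chs. 2–3].

- The *jump set* $J$ is countably rectifiable. On it, $Ds=j\nu\,\mathcal H^1$, where $\nu=(\nu_1,\nu_2)$ is a unit normal and $j$ is the jump in that direction.
- $|Ds|$-almost every point lies in $J$ or is a Lebesgue point of $s$.
- The part of $Ds$ outside $J$, called the *diffuse part*, vanishes on sets of finite length. Hence, at almost all of its points, its mass in a ball of radius $r$ is $o(r)$.

The *oblique* jump set is $J^\circ=J\cap\{\nu_1\nu_2\ne0\}$, oriented so that $\nu_2>0$. We discard a set of length zero and write $J^\circ$ as a countable disjoint union of *pieces*. A piece is a compact subset of the graph of a $C^1$ diffeomorphism $\gamma$ of $\mathbb R$, with $\gamma'$ and $1/\gamma'$ bounded and with $\nu$ normal to the graph.

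### 3.3 Synchronous Games

A *game* consists of a finite set $\mathbb I$ of question–answer pairs, a distribution on pairs of questions, and a set of *forbidden* pairs $(i,i')\in\mathbb I^2$. The forbidden pairs are the losing answers to questions that can be asked together. The elements of $\mathbb I$ with a given question form a *class*.

A *strategy* is a family of $N\times N$ projections $E_i$ that sum to $I$ on each class. It answers $(i,i')$ with probability $\operatorname{tr}(E_iE_{i'})/N$. It is *perfect* if $E_iE_{i'}=0$ for all forbidden pairs. Doubling $N$ makes the matrices real. We may also declare distinct elements of one class forbidden, which changes nothing.

**Fact 1** ($\mathrm{MIP}^*=\mathrm{RE}$ [15], in the form of [20, Thm. 1.1]). *From a Turing machine one can compute a game with the following properties. If the machine halts, the game has a perfect strategy. Otherwise, every strategy wins with probability at most $1/2$.*

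## 4 Methods

### 4.1 The Rook Graph

An edge through $(x,y)$ couples oscillations in $x$ to oscillations in $y$, at a frequency ratio set by its slope. The rook graph records these couplings.

Fix bandwidths $\kappa_1,\kappa_2\in(0,\infty]$. The *column vertices* are the pairs $(x,\xi)\in(0,1)\times(0,\kappa_1)$, and the *row vertices* are the pairs $(y,\eta)\in(0,1)\times(0,\kappa_2)$. We link them with weight
$$G\big[(x,\xi),(y,\eta)\big]=\frac{j(x,y)}{\pi\sqrt{\xi\eta}}\qquad\text{when }(x,y)\in J^\circ\text{ and }\xi|\nu_2|=\eta|\nu_1|. \tag{2}$$
Every connected component is countable. Call the graph *tame* if the component of almost every vertex has bounded degrees and weights. Then $G$ is a bounded operator on each such component. With $\mathbf e_v$ the unit vector at $v=(x,\xi)$, define
$$N(t)=\iint\big\langle\mathbf e_v,\mathbf 1[GG^\top>t^2]\,\mathbf e_v\big\rangle\,dx\,d\xi,\qquad f(r)=\inf\{t>0:N(t)\le r\}. \tag{3}$$
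The *profile* $f$ lists the graph's singular values in decreasing order.

For a general image, keep only a finite union $\Gamma$ of pieces and only the frequencies in $(\delta,1/\delta)$. This subgraph is always tame, and we call its profile $f_{\Gamma,\delta}$.

### 4.2 Error Analysis in Grayscale

**Theorem 1** (Grayscale Law; proof in App. A). *Let $s$ be a bounded scalar BV image.*

1. Profile. *The limit $f=\lim_{\delta\to0}\lim_{\Gamma\uparrow J^\circ}f_{\Gamma,\delta}$ exists almost everywhere. It agrees with (3) when the rook graph is tame.*
2. Resolution and rank. *For $\rho>0$, $K_c=\lceil\kappa_cn\rceil$ and $R=\lceil\rho n\rceil$,*
$$\lim_{n\to\infty}n\,e(K,R)=\frac1{\pi^2}\int_Jj^2\max\Big\{\frac{|\nu_1|}{\kappa_1},\frac{|\nu_2|}{\kappa_2}\Big\}\,d\mathcal H^1+\int_\rho^\infty f(r)^2\,dr. \tag{4}$$
3. Rank alone. *For $\kappa_1=\kappa_2=\infty$, there is $\lambda\ge0$ with $f(r)=\lambda/r$, $\,k\sigma_k(W)\to\lambda$ and $R\,e(R)\to\lambda^2$. When the rook graph is tame, $\lambda$ is its energy:*
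$$\lambda=\int_0^1\big\langle\mathbf e_{(x,1)},(GG^\top)^{1/2}\mathbf e_{(x,1)}\big\rangle\,dx. \tag{5}$$

Only the jumps enter the law. Shading contributes nothing at this order, and axis-aligned edges contribute only to the truncation. In the tame case, Jensen's inequality bounds the integrand of (5) by the $\ell^2$ norm of the weights at the vertex, and hence by their $\ell^1$ norm. Therefore
$$\lambda\le\lambda_+:=\frac1\pi\int_J|j|\sqrt{|\nu_1\nu_2|}\,d\mathcal H^1 .$$
The value $\lambda_+$ is what the edges would cost if they shared no rows or columns.

### 4.3 Error Analysis in Color

A *quilt* is specified by $m\times m$ matrices $A=(A_1,\dots,A_D)$. Divide the square into $m\times m$ cells. In cell $(i,i')$, give the triangle below the diagonal the color $A[i,i']\in\mathbb R^D$, and set the rest to zero.

The kernel $\mathbf 1[y<x]$ is the Volterra operator, with singular values $1/(\pi(k-\frac12))$. After orthogonal changes of basis in $x$ and $y$, channel $d$ of the quilt is therefore $A_d\otimes\Sigma/(\pi m)$, where
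$$\Sigma=\operatorname{diag}\big(1/(k-\tfrac12)\big)_{k\ge1}.$$
Let $e_A(R)=(\pi m)^2e(R)$, the best rank-$R$ squared error of $A\otimes\Sigma$.

**Proposition 1** (Color Law; proof in App. B). *For every quilt, the limit*
$$\Lambda(A)=\lim_{R\to\infty}R\,e_A(R)=\inf_R\,(R+m^2)\,e_A(R)$$
*exists. Moreover, $\Lambda(A\otimes I_N)=N^2\Lambda(A)$, and*
$$|\Lambda(A)^{1/3}-\Lambda(A')^{1/3}|\le\sum_{i,i'}\|A[i,i']-A'[i,i']\|^{2/3}.$$

For one channel, $\Lambda(A)=\|A\|_*^2$. For $D$ channels, unfolding along $x$, as in the ceiling of [1], gives
$$\|[A_1\cdots A_D]\|_*^2\le\Lambda(A)\le D\,\|[A_1\cdots A_D]\|_*^2. \tag{6}$$
The upper bound holds because an unfolding of rank $R$ comes from a tensor of rank at most $DR$. So the constant is continuous in the colors, and one SVD locates it within a factor $D$. It still cannot be computed.

**Theorem 2** (Uncomputability; proof in App. C). *Fix $D\ge2$. No algorithm takes a $D$-channel quilt $A$ with rational colors and a rational $\eta>0$, and returns $\Lambda(A)$ to within $\eta$.*

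Each $e_A(R)$ is computable, by truncating $\Sigma$ and applying real quantifier elimination. By Prop. 1, a search over FUTONs thus yields upper bounds that converge to $\Lambda(A)$. Theorem 2 has two consequences:

- No algorithm yields lower bounds that converge to $\Lambda(A)$ on every quilt.
- No algorithm gives, from $A$ and $\eta$, a rank beyond which $R\,e_A(R)$ is within $\eta$ of its limit.

**Idea of the Proof.** We take the first channel close to the identity and the second one weak. The best approximation keeps the modes well above a threshold and drops those well below it. Near the threshold it must choose a projection that nearly commutes with the second channel. One matrix can impose many such commutation costs at once. We choose them so that the off-diagonal block of a good projection encodes a strategy for a given game.

## 5 Examples

### 5.1 A Straight Edge

For one oblique straight edge of length $\ell$ and height $j$, each component of the rook graph is a single link. Formula (4) becomes
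$$e(K,R)\sim\frac{\ell j^2}{\pi^2}\max\Big\{\frac{|\nu_1|}{K_1},\frac{|\nu_2|}{K_2},\frac{\ell|\nu_1\nu_2|}{R}\Big\}.$$
The scarcest of the three resources sets the error. The balanced model has $K_1:K_2:R=|\nu_1|:|\nu_2|:\ell|\nu_1\nu_2|$.

### 5.2 Disks and Rectangles

A column through a convex shape meets two jumps of opposite signs. For a disk, and for a rectangle tilted by $45^\circ$, the weights in a component also have equal size. Up to signs of the basis vectors, a cycle with $2q$ links is then a multiple of the identity minus the cyclic shift on $\mathbb Z_q$. That matrix has singular values $2|\sin(\pi k/q)|$.

The disk has $q=2$. For a rectangle with sides $a$ and $b$, a column move followed by a row move rotates the boundary by the fraction $a/(a+b)$ of its length. Table 1 follows from (5).

**Table 1: Edges share rank.** The limiting squared error is proportional to $\lambda^2$.

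| Shape | Components | $\lambda/\lambda_+$ |
|---|---|---|
| Straight edge | single links | $1$ |
| Disk | 4-cycles | $1/2$ |
| $45^\circ$ rectangle, $a/(a+b)=p/q$ in lowest terms | $2q$-cycles | $\frac1q\cot\frac\pi{2q}$ |
| $45^\circ$ rectangle, $a/b$ irrational | infinite paths | $2/\pi$ |

A diamond ($a=b$) has ratio $1/2$. An arbitrarily small irrational stretch changes the ratio to $2/\pi$. This multiplies the limiting squared error by nearly $16/\pi^2$, or 2.1 dB.

## 6 Conclusion

We determined how the best FUTON's accuracy depends on its size for images with edges. In grayscale, the leading term is an explicit spectral quantity of the jump set. With a second channel, it is uncomputable even for mosaics of triangles.

**Limitations.** The results concern the best model with a linear head on the continuous domain. They do not cover training or the MLP head. Theorem 1 gives no rate, and Table 1 shows that its convergence is not uniform in the shape. In color, we prove that the limit exists only for quilts. Theorem 2 is a worst-case statement about arbitrary precision, and the best computable factor in place of $D$ in (6) remains open.

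# Supplementary Material

Appendix A proves the grayscale law. Appendix B proves that the color constant exists, and Appendix C that it is uncomputable. The last two are independent of the first. Auxiliary symbols are local to each appendix.

## A Proof of Thm. 1

### A.1 The Truncation

Extend $s$ evenly and 2-periodically. Since $s$ is bounded and BV, a translation by $h$ along an axis changes it by $O(h)$ in squared $L^2$ norm. Applying Parseval and averaging over $0<h<1/M$ gives
$$\sum_{\max(k,l)\ge M}w_{kl}^2\le C/M. \tag{7}$$

Let $g\in C_c^\infty(\mathbb R^2\setminus\{0\})$ be real and even in each variable. Let $\Psi$ be the Schwartz vector field with
$$\int\Psi(z)e^{-i\pi\zeta\cdot z}\,dz=\frac{\zeta\,g(\zeta)}{i\pi|\zeta|^2},$$
and put $\Psi_n=n^2\Psi(n\,\cdot)$. The normal component of $\Psi_n*s$ vanishes on the boundary of the square, by symmetry. Hence
$$n\sum_{k,l}g(k/n,l/n)\,w_{kl}^2=\int s\,\operatorname{div}(\Psi_n*s)=-\int(\Psi_n*s)\cdot dDs .$$

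The functions $\Psi_n*s$ are uniformly bounded, and $\int\Psi=0$. So they tend to $0$ at Lebesgue points and to $j\int_{\nu\cdot z<0}\Psi$ at jump points. Fourier inversion along $\nu$ gives
$$-\nu\cdot\int_{\nu\cdot z<0}\Psi=\int_0^\infty\frac{g(\tau\nu)}{(\pi\tau)^2}\,d\tau .$$
By dominated convergence,
$$n\sum_{k,l}g(k/n,l/n)\,w_{kl}^2\longrightarrow\int_Jj^2\int_0^\infty\frac{g(\tau\nu)}{(\pi\tau)^2}\,d\tau\,d\mathcal H^1 .$$

The limit measure gives no mass to the lines $|\zeta_c|=\kappa_c$, and (7) controls large frequencies. The formula therefore extends to the indicator of the complement of $(-\kappa_1,\kappa_1)\times(-\kappa_2,\kappa_2)$. This gives the first term of (4).

### A.2 Reduction to Oblique Edges

At scale $n$, the *profile* of a matrix $B$ is the function $r\mapsto\sigma_{\lceil rn\rceil}(B)$. By Mirsky's inequality, the profiles of $B$ and $B'$ differ in $L^1$ by at most $\|B-B'\|_*/n$.

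Let $\alpha,\beta$ be bounded functions with compact support in $(0,\infty)$. For a finite signed measure $\mu$ on the square, set
$$B_n(\mu)=\int u(x)v(y)^\top d\mu,\qquad u_k(x)=\alpha(k/n)\varphi_k(x),\quad v_l(y)=\beta(l/n)\sqrt2\sin(\pi ly).$$
Since $\|u\|,\|v\|=O(\sqrt n)$,
$$\|B_n(\mu)\|_*\le Cn\,|\mu|\big((0,1)^2\big). \tag{8}$$

Fix $\delta>0$. The *sharp cutoffs* are
$$\alpha(\xi)=\mathbf 1[\delta<\xi<\min(\kappa_1,1/\delta)],\qquad\beta(\eta)=\frac{\mathbf 1[\delta<\eta<\min(\kappa_2,1/\delta)]}{\pi\eta}.$$
With these, integration by parts in $y$ shows that $-B_n(\partial_ys)$ is the submatrix of $nW_K$ with $k/n,l/n\in(\delta,1/\delta)$. Replacing $\alpha,\beta$ by smooth functions within $\epsilon$ in $L^2$ changes $B_n$ by at most $(C\epsilon+o(1))n$ in trace norm, by the argument for (8).

Suppose now that $\alpha,\beta$ are smooth. The function $g_\alpha(z)=\int_0^\infty\alpha(\xi)^2\cos(\pi\xi z)\,d\xi$ is Schwartz, and
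$$\int g_\alpha(z)e^{i\pi\xi z}\,dz=\alpha(|\xi|)^2. \tag{9}$$
Poisson summation gives $\langle u(x),u(x')\rangle=n\,g_\alpha(n(x-x'))$, up to an error smaller than every power of $1/n$, uniformly on compact subsets of $(0,1)$. The same holds for $v$ with $g_\beta$. So for compactly supported $\mu$,
$$\frac1n\|B_n(\mu)\|^2=\iint n\,g_\alpha(n(x-x'))\,g_\beta(n(y-y'))\,d\mu\,d\mu+o(1). \tag{10}$$

We apply this to the parts of $\partial_ys$ outside $J^\circ$.

- *Diffuse part.* By Egorov's theorem, all but an arbitrarily small mass lies on a compact set where balls of radius $r$ have mass $o(r)$ uniformly. For the restriction to that set, (10) tends to zero.
- *Horizontal jumps.* Up to an arbitrarily small mass, these form a finite sum of measures $\theta(x)\,dx$ on $C^1$ graphs. Here $\theta$ is bounded and the slope is zero where $\theta\ne0$. For each such measure, (10) tends to $g_\beta(0)\int g_\alpha\int\theta^2$, which is zero by (9).
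- *Vertical jumps.* These carry no mass of $\partial_ys$.

Since $B_n$ has rank $O(n)$, the bound $\|B_n\|^2=o(n)$ implies $\|B_n\|_*=o(n)$. Let $\mu_\Gamma$ be the restriction of $\partial_ys$ to $\Gamma$. For smooth cutoffs, and hence for sharp ones, we obtain
$$\limsup_n\frac1n\|B_n(\partial_ys)-B_n(\mu_\Gamma)\|_*\le C_\delta\,|Ds|(J^\circ\setminus\Gamma). \tag{11}$$

### A.3 Moments Count Closed Walks

Keep $\alpha,\beta$ smooth. Give the rook graph of $\Gamma$ the weights $\alpha(\xi)\beta(\eta)\,j\sqrt{\eta/\xi}$, which equal (2) for the sharp cutoffs. We claim that for $q\ge1$,
$$\frac1n\operatorname{tr}\big(B_n(\mu_\Gamma)B_n(\mu_\Gamma)^\top\big)^q\longrightarrow\iint\langle\mathbf e_v,(GG^\top)^q\mathbf e_v\rangle\,dx\,d\xi. \tag{12}$$

On each piece, $\mu_\Gamma=\theta(x)\,dx$, where $\theta$ equals $j$ on the piece and zero elsewhere. Expand the trace over sequences of $2q$ pieces, with data $(\gamma_i,\theta_i)$ and $(\tilde\gamma_i,\tilde\theta_i)$ for $i\le q$. Up to $o(1)$, one sequence contributes
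$$n^{2q-1}\int\prod_{i=1}^q\theta_i(x_i)\,\tilde\theta_i(\tilde x_i)\,g_\beta\big(n(\tilde\gamma_i(\tilde x_i)-\gamma_i(x_i))\big)\,g_\alpha\big(n(x_{i+1}-\tilde x_i)\big)\,dx_i\,d\tilde x_i,$$
where $x_{q+1}=x_1$.

Change variables to $x=x_1$, the arguments $b_1,\dots,b_q$ of $g_\beta$, and the first $q-1$ arguments $a_i$ of $g_\alpha$. The Jacobian cancels $n^{2q-1}$ and leaves $\prod_i|\tilde\gamma_i'|^{-1}$. The integrand is dominated by $C\prod|g_\beta(b_i)|\prod|g_\alpha(a_i)|$.

For fixed $a_i,b_i$, the points $x_i,\tilde x_i$ are uniformly bi-Lipschitz functions of $x$. They converge to the columns of the walk that starts at $x$ and follows the chosen pieces. The factors $\theta$ therefore converge in $L^1(dx)$, as one sees by approximating them with continuous functions.

The remaining factor is $g_\alpha(n(\tilde x_q-x))$. Let $\Phi=\tilde\gamma_q^{-1}\circ\gamma_q\circ\dots\circ\tilde\gamma_1^{-1}\circ\gamma_1$. If $\Phi(x)\ne x$, this factor tends to zero. If $\Phi(x)=x$, the chain rule gives
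$$n(\tilde x_q-x)\to\sum_ic_ib_i+\sum_id_ia_i,$$
where $c_i$ and $d_i$ are the derivatives of the remaining parts of the composition. By (9), the integral over the $a_i$ and $b_i$ equals
$$\int_0^\infty\alpha(\xi)^2\prod_{i\le q}\beta(|c_i|\xi)^2\prod_{i<q}\alpha(|d_i|\xi)^2\,d\xi .$$

The linking rule in (2) reads $\xi=\eta|\gamma'|$. So $|c_i|\xi$ and $|d_i|\xi$ are the frequencies along the walk that ends at $(x,\xi)$. Also, $\Phi'=1$ at every non-isolated fixed point, and hence at almost every one. The walk therefore starts at frequency $\xi$ too, and
$$\prod_i|\tilde\gamma_i'|^{-1}=\prod_i|\gamma_i'\tilde\gamma_i'|^{-1/2}.$$
The right side is the product of the factors $\sqrt{\eta/\xi}$ along the walk. The limit is thus the integrated weight of the closed walk. Summing over sequences proves (12).

### A.4 Passing to the Limit

The limit moments in (12) come from a compactly supported measure. By the method of moments, $n^{-1}\#\{i:\sigma_i>t\}\to N(t)$ at every continuity point $t>0$. So the matrix profiles converge to the graph profile almost everywhere. They also converge in measure, because their supports are uniformly bounded.

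Let smooth cutoffs increase to the sharp ones. The graph moments converge by dominated convergence, and the matrix profiles move little in $L^1$, by A.2. For sharp cutoffs, the profile of $B_n(\mu_\Gamma)$ therefore tends to $f_{\Gamma,\delta}$ in measure. By (11), the limit $f_\delta=\lim_\Gamma f_{\Gamma,\delta}$ exists, and the profile $f_{n,\delta}$ of $B_n(\partial_ys)$ tends to it. All these functions are monotone, so the convergence holds almost everywhere.

Let $f_n$ be the profile of $nW_K$. The frequencies below $\delta$ contribute rank at most $2\delta n+2$. By (7), those above $1/\delta$ contribute squared norm at most $C\delta n$. For large $n$, Weyl's inequality gives
$$f_{n,\delta}(r)\le f_n(r),\qquad f_n(r+3\delta+\sqrt\delta)\le f_{n,\delta}(r)+C\delta^{1/4}.$$
Hence $f_n\to f=\lim_{\delta\to0}f_\delta$ almost everywhere. By (7), $f_n(r)\le C/r$, so
$$n\sum_{i>R}\sigma_i(W_K)^2=\int_{R/n}^\infty f_n^2\longrightarrow\int_\rho^\infty f^2 .$$
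With (1) and A.1, this proves (4).

If the full graph is tame, the truncated operators converge strongly to $G$ on almost every component. The integrands in (3) are bounded by $\min\{1,\,t^{-2}\sum_{v'}G[v,v']^2\}$. This bound is integrable, since the sum of squared weights has integral at most $\pi^{-2}\int_Jj^2\,d\mathcal H^1$ over $\xi>1$. Dominated convergence identifies $f$ with (3).

Finally, let $\kappa_1=\kappa_2=\infty$. Then $n\sigma_{\lceil rn\rceil}(W)$ converges for some $r$, so by monotonicity $k\sigma_k(W)$ has a limit $\lambda$. It follows that $f(r)=\lambda/r$ and $R\,e(R)\to\lambda^2$. The component of $(x,\xi)$ is that of $(x,1)$ with all weights divided by $\xi$. In the tame case, integrating (3) over $\xi$ gives $N(t)=\lambda/t$ with $\lambda$ as in (5). ∎

## B Proof of Prop. 1

Remove the first $n$ diagonal entries of $\Sigma$. After a permutation, the rest is a diagonal contraction times $I_n\otimes\Sigma/n$. A contraction in one mode cannot increase the best low-rank error, and $A$ has rank at most $m^2$. Hence
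$$e_A\big(n(R+m^2)\big)\le e_A(R)/n .$$
By monotonicity, $\limsup_{R'}R'e_A(R')\le(R+m^2)e_A(R)$ for every $R$. This proves that the limit exists and equals the infimum.

Cut $(0,1)$ into $N$ equal intervals. This shows that the Volterra operator $V$ differs from $I_N\otimes V/N$ by an operator of finite rank. A fixed change in rank does not affect the limit, so $\Lambda(A\otimes I_N)=N^2\Lambda(A)$.

Next, $e_{A+A'}(R+R')^{1/2}\le e_A(R)^{1/2}+e_{A'}(R')^{1/2}$. Optimizing the ratio $R:R'$ shows that $\Lambda^{1/3}$ is subadditive. A quilt with a single nonzero color $\mathbf c$ in a single cell has $\Lambda=\|\mathbf c\|^2$, and the continuity bound follows. ∎

## C Proof of Thm. 2

We define a minimization problem for the modes near a threshold (C.1), show that two-channel quilts simulate it (C.2, C.3), and encode a game in it (C.4).

### C.1 The Window Problem

A *system* $\mathfrak d=(H;B_1,\dots,B_k)$ is a list of $m\times m$ matrices with real algebraic entries, with $H$ symmetric. The system $\mathfrak d\otimes I_N$ is obtained by tensoring each matrix with $I_N$.

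Take $0<\varepsilon\le1/4$ and $t>0$ with $\omega:=\varepsilon^2/t\ge1$. On $\ell^2$, define the diagonal operators
$$\Theta=\Sigma/t,\qquad h=(\Theta^2-I)/\varepsilon^2,\qquad P_0=\mathbf 1[h>0].$$
We work on $\mathbb R^m\otimes\ell^2$ and omit tensor products with identities. For a projection $P$ supported on finitely many coordinates, put $X=P-P_0$ and
$$E(X)=-\operatorname{tr}(Xh),\qquad F_{\mathfrak d}(X)=E(X)-\operatorname{tr}(XH)+\frac12\sum_d\|[X,B_d]\|^2 .$$
Let $\Omega(\mathfrak d)=\inf_XF_{\mathfrak d}(X)$. It depends on $\varepsilon$ and $t$, and $\Omega(\mathfrak d)\le0$.

If $Z$ commutes with $P_0$, expanding $X^2$ gives $\operatorname{tr}(XZ)=\operatorname{tr}(X^2(I-2P_0)Z)$. For a symmetric $m\times m$ matrix $M$ and a real function $g$, it follows that
$$E(X)=\operatorname{tr}(X^2|h|),\qquad|\operatorname{tr}(XMg(h))|\le\|M\|_{\rm op}\operatorname{tr}(X^2|g(h)|). \tag{13}$$
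Since $(\theta-1)^2\le|\theta^2-1|$ for $\theta\ge0$,
$$\|X(\Theta-I)\|^2\le\varepsilon^2E(X). \tag{14}$$

Let $0<L\le1/\varepsilon$. The condition $|h_k|\le L$ places $t(k-\frac12)$ in an interval of length between $L\varepsilon^2$ and $2L\varepsilon^2$. Thus
$$L\omega-1\le\#\{k:|h_k|\le L\}\le2L\omega+1. \tag{15}$$
For $L\ge1$, this gives $\|X\|^2\le E(X)/L+3mL\omega$. We always assume $1/\varepsilon\ge2\|H\|_{\rm op}+1$. Taking $L=2\|H\|_{\rm op}+1$ and using (13), we get
$$F_{\mathfrak d}(X)\ge\tfrac12E(X)-Cm\omega,\qquad F_{\mathfrak d}(X)\le0\ \Rightarrow\ E(X)+\|X\|^2\le Cm\omega, \tag{16}$$
where $C$ depends only on $\|H\|_{\rm op}$.

### C.2 Two Channels Simulate One Matrix

**Lemma 1.** *For $\mathfrak d=(H;B)$, put $M=\frac12H-\frac14(BB^\top+B^\top B)$ and $A=(I+\varepsilon^2M,\ \varepsilon B)$. There are $C$ and $\varepsilon_0>0$, computable from bounds on $\|H\|_{\rm op}$ and $\|B\|_{\rm op}$ alone, such that for $\varepsilon\le\varepsilon_0$,*
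$$\limsup_{t\to0}\left|\frac{\Omega(\mathfrak d)}\omega-\frac{2\sqrt{\Lambda(A)}-\|A\|^2-m}{\varepsilon^4}\right|\le Cm\sqrt\varepsilon .$$

*Proof.* **From rank to projections.** Real $R\times R\times2$ tensors of rank at most $R+1$ are dense [16]. Indeed, a generic pair of slices is equivalent to the identity and a companion matrix. Changing one column of the companion matrix gives it distinct real eigenvalues, and the pair then has rank $R$.

Put $T_d=A_d\otimes\Sigma$. It follows that the infimum of $\sum_d\|T_d-PT_dQ\|^2$ over rank-$R$ projections $P,Q$ lies between $e_A(R+1)$ and $e_A(R)$. By continuity, we may restrict to finitely supported projections. Define
$$\mathcal L(P,Q)=\sum_d\|T_d-PT_dQ\|^2+\tfrac12t^2(\operatorname{tr}P+\operatorname{tr}Q).$$
Let $t\to0$, and take the infimum over pairs of equal rank. Proposition 1 gives the first limit below, and direct summation gives the second:
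$$\inf\mathcal L/t\to2\sqrt{\Lambda(A)},\qquad\mathcal L(P_0,P_0)/t\to\|A\|^2+m .$$
Set $\Delta(P,Q)=(\mathcal L(P,Q)-\mathcal L(P_0,P_0))/(\varepsilon t)^2$. It remains to prove $|\inf\Delta-\Omega(\mathfrak d)|\le C\sqrt\varepsilon\,m\omega$.

**Expansion.** Let $X=P-P_0$, $Y=Q-P_0$ and $\Xi=\frac12(BB^\top-B^\top B)$. The matrices $\sum_dA_dA_d^\top$ and $\sum_dA_d^\top A_d$ equal $I+\varepsilon^2(H\pm\Xi+\varepsilon^2M^2)$. We use the identity
$$2\|PTQ\|^2=\|PT\|^2+\|TQ\|^2-\|PT-TQ\|^2$$
and the fact that $P_0$ commutes with $T_d$. With $Z=\varepsilon^{-2}\|XA_1\Theta-A_1\Theta Y\|^2$, they give
$$\begin{aligned}2\Delta={}&E(X)+E(Y)+Z+\|XB\Theta-B\Theta Y\|^2\\&-\operatorname{tr}\big(X(H+\Xi+\varepsilon^2M^2)\Theta^2\big)-\operatorname{tr}\big(Y(H-\Xi+\varepsilon^2M^2)\Theta^2\big).\end{aligned}$$

Put $\mathcal N=E(X)+E(Y)+Z+m\omega$. Then $\|X\|^2,\|Y\|^2\le3\mathcal N$. By (14) and the definition of $Z$,
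$$\|X-Y\|\le C\varepsilon\sqrt{\mathcal N}.$$
We simplify the expansion in three steps.

- The matrix $XB\Theta-B\Theta Y$ is within $C\varepsilon\sqrt{\mathcal N}$ of both $[X,B]$ and $[Y,B]$. The squared norms therefore differ by $O(\varepsilon\mathcal N)$.
- By (13), replacing $\Theta^2$ by $I$ in the traces and dropping $\varepsilon^2M^2$ costs $O(\varepsilon^2\mathcal N)$.
- Split $\operatorname{tr}((X-Y)\Xi)$ at $|h|=1/\varepsilon$. By (15) and Cauchy–Schwarz, the inner part is at most $C\varepsilon\sqrt{\mathcal N}\sqrt{m\omega/\varepsilon}$. By (13), the outer part is $O(\varepsilon\mathcal N)$.

Writing $F=F_{\mathfrak d}$, we obtain
$$2\Delta=F(X)+F(Y)+Z+O(\sqrt\varepsilon\,\mathcal N). \tag{17}$$

**Lower bound.** By (16), $\mathcal N\le2(F(X)+F(Y)+Z)+Cm\omega$. Since $Z\ge0$ and $\Omega\le0$, (17) gives $\Delta\ge\Omega-C\sqrt\varepsilon\,m\omega$ for small $\varepsilon$.

**Upper bound.** Minimize $F$ over projections on a large finite set of coordinates that contains the range of $P_0$, and take $Q=P$. By (16), $E(X)+\|X\|^2\le Cm\omega$.

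A minimizer is stationary under rotations, so $P$ commutes with the gradient of $F$. That gradient is $-h-H$ plus a symmetric matrix of norm at most $4\|B\|_{\rm op}^2\|X\|$. Since $P_0$ commutes with $h$ and $H$, we get $\|[X,h]\|\le C\|X\|$.

Now write $\|[X,\Theta]\|^2=\sum_{k,l}\|X_{kl}\|^2(\theta_k-\theta_l)^2$, and consider two cases.

- If $\theta_k+\theta_l\ge\frac12$, then $|\theta_k-\theta_l|\le2\varepsilon^2|h_k-h_l|$. These terms sum to $O(\varepsilon^4m\omega)$.
- Otherwise $|h_k|\ge1/(2\varepsilon^2)$, so these blocks have total squared norm at most $2\varepsilon^2E(X)$. Also $(\theta_k-\theta_l)^2\le\varepsilon^2|h_k-h_l|$. By Cauchy–Schwarz, these terms sum to $O(\varepsilon^3m\omega)$.

By (14), $\|[X,M\Theta]\|^2\le Cm\omega$. Hence $Z\le C\varepsilon m\omega$, and (17) gives $\Delta\le F(X)+C\sqrt\varepsilon\,m\omega$. As the set of coordinates grows, $F(X)\to\Omega$. ∎

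### C.3 One Matrix Simulates Many

**Lemma 2.** *Let $\mathfrak d=(H;B_1,\dots,B_k)$ and $r=2k+1$. One can compute a constant $C$ and, for each integer $L\ge C$, a system $\mathfrak d'=(I_r\otimes H;B')$ such that for all $N$,*
$$0\le r\,\Omega(\mathfrak d\otimes I_N)-\Omega(\mathfrak d'\otimes I_N)\le CN\omega/L^2 .$$

*Proof.* On $\mathbb R^r$, let $S_0=\operatorname{diag}(0,1,1,2,2,\dots,k,k)$. Let $K_0$ be antisymmetric and tridiagonal, with ones above the diagonal. The first basis vector spans an eigenspace of $S_0$ and is cyclic for $K_0$. So only scalars commute with both. Put
$$\tilde B=\sqrt{r/2}\,\Big(0\oplus\bigoplus_d\begin{pmatrix}0&B_d\\B_d^\top&0\end{pmatrix}\Big),\qquad B'=L(S_0+K_0)\otimes I_m+\tilde B .$$
Then $F_{\mathfrak d'}(I_r\otimes x)=rF_{\mathfrak d}(x)$, which proves the left inequality. We suppress $I_N$ below. No constant depends on it.

For a general $P$, let $\bar p$ be its normalized partial trace over $\mathbb R^r$. Put $\bar x=\bar p-P_0$ and $Y=X-I_r\otimes\bar x$. Let $\Pi$ keep the diagonal blocks of a matrix with respect to the eigenspaces of $S_0$.

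The symmetric and antisymmetric parts of $B'$ give orthogonal commutators with $X$. Also, $LS_0+\tilde B$ is block diagonal. Therefore
$$\|[X,B']\|^2\ge\|[\Pi X,\tilde B]\|^2+(L-2\|\tilde B\|_{\rm op})^2\|X-\Pi X\|^2+L^2\|[X,K_0]\|^2 .$$
The form $\|U-\Pi U\|^2+\|[U,K_0]\|^2$ is positive definite on traceless $r\times r$ matrices $U$. So for a computable $c>0$ and large $L$,
$$F_{\mathfrak d'}(X)\ge rF_{\mathfrak d}(\bar x)-C\|X\|\|Y\|+cL^2\|Y\|^2 .$$
Here $F_{\mathfrak d}(\bar x)$ is given by the defining formula, although $\bar p$ need not be a projection.

Round $\bar p$ to $p_\theta=\mathbf 1[\bar p>\theta]$, with $\theta$ uniform in $(0,1)$. Then
$$\mathbb E\,p_\theta=\bar p,\qquad\mathbb E\|p_\theta-\bar p\|^2=\operatorname{tr}(\bar p-\bar p^2)=\|Y\|^2/r .$$
The linear terms of $F_{\mathfrak d}$ keep their mean, and its quadratic part is bounded. Hence $\Omega(\mathfrak d)\le F_{\mathfrak d}(\bar x)+C\|Y\|^2$. Minimizing over $\|Y\|$ gives
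$$F_{\mathfrak d'}(X)\ge r\,\Omega(\mathfrak d)-C\|X\|^2/L^2 .$$
It suffices to consider $F_{\mathfrak d'}(X)\le0$, and then (16) gives $\|X\|^2\le CN\omega$. ∎

**Corollary 1.** *Suppose that $\Lambda$ is computable on rational two-channel quilts. Given $\mathfrak d$ and a rational $\eta>0$, one can compute $\varepsilon_0>0$ with the following property. For each rational $\varepsilon\le\varepsilon_0$, one can compute to any precision a number $v(\mathfrak d)$ such that*
$$\limsup_{t\to0}\Big|\frac{\Omega(\mathfrak d\otimes I_N)}{N\omega}-v(\mathfrak d)\Big|\le\eta\qquad\text{for every }N .$$

*Proof.* Choose $L$ large in Lemma 2, and then $\varepsilon$ small in Lemma 1 applied to $\mathfrak d'$. The quilt of $\mathfrak d'\otimes I_N$ is $A\otimes I_N$. By Prop. 1, both the expression in $\Lambda$ and the error bound in Lemma 1 are linear in $N$. The continuity bound in Prop. 1 extends the computability of $\Lambda$ from rational to algebraic colors. ∎

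### C.4 Encoding a Game

**A subspace.** Let $\mathbb I^+$ consist of $\mathbb I$ and the forbidden pairs, and put $m=1+2|\mathbb I^+|$. Let $\mathbb S$ be the space of $m\times m$ matrices
$$u_0\oplus\bigoplus_{i\in\mathbb I^+}\frac1{\sqrt2}\begin{pmatrix}u_0&u_i\\u_i&-u_0\end{pmatrix}$$
for which the numbers $f_i=(u_0+u_i)/2$ satisfy
$$\sum_{i\in\text{class}}f_i=u_0\ \text{ for every class},\qquad f_{(i,i')}=f_i+f_{i'}\ \text{ for every forbidden pair}. \tag{18}$$
This space is nonzero. Let $\Pi_{\mathbb S}$ be the projection onto it.

Let $O,O'$ range over the signed permutation matrices of size $m$. The maps $w\mapsto OwO'^\top$ span all linear maps on $m\times m$ matrices, and they sum to zero. Expand $\Pi_{\mathbb S}$ in these maps, add a large constant to every coefficient, and rescale. This gives positive algebraic weights $\zeta_{O,O'}$ and $c_0>0$ with
$$\sum\zeta_{O,O'}=\tfrac16,\qquad\sum\zeta_{O,O'}\,OwO'^\top=c_0\,\Pi_{\mathbb S}w .$$
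Taking norms shows $c_0\le\frac16$. Put $\mu=\frac13-2c_0\in[0,\frac13)$.

**Two systems.** With $\sigma_z=\operatorname{diag}(1,-1)$ and $\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, define a base system and a game system:
$$\mathfrak b=\big(\sigma_z;\ \sigma_x,\ \tfrac12\sqrt\mu\,\sigma_z\big),\qquad\mathfrak g=\big(\sigma_z\otimes I_m;\ \sigma_x\otimes I_m,\ \{\zeta_{O,O'}^{1/2}\,(O\oplus O')\}\big).$$
Write $X=\left(\begin{smallmatrix}a&w\\w^\top&b\end{smallmatrix}\right)$. For $\mathfrak b$ and for each $\mathfrak b\otimes I_N$, the objective is
$$F_0(X)=E(X)-\operatorname{tr}(a-b)+\|a-b\|^2+\|w-w^\top\|^2+\mu\|w\|^2 .$$
For $\mathfrak g$, expanding the commutators gives $F_{\mathfrak g}=F_0+\operatorname{Pen}$, where
$$\operatorname{Pen}(X)=\tfrac12\sum\zeta_{O,O'}\big(\|[a,O]\|^2+\|[b,O']\|^2\big)+2c_0\|w-\Pi_{\mathbb S}w\|^2 .$$
Only scalars commute with all signed permutations. So the sum is comparable to the squared distance of $a$ and $b$ from operators of the form $I_m\otimes x$.

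**Lemma 3** (Completeness). *If the game has a real perfect strategy of dimension $N$, then $\Omega(\mathfrak g\otimes I_N)\le mN\,\Omega(\mathfrak b)$.*

*Proof.* In the definition of $\mathbb S$, substitute $u_0=I_N$, $f_i=E_i$ and $f_{(i,i')}=E_i+E_{i'}$. Each $f_i$ is a projection, so this gives a symmetric orthogonal matrix $U\in\mathbb S\otimes\mathbb R^{N\times N}$.

Given a feasible $X$ for $\mathfrak b$, conjugate $I_{mN}\otimes X$ by $I\oplus U$. The result is feasible and has blocks $I\otimes a$, $U\otimes w$ and $I\otimes b$. Its penalty vanishes, and its value of $F_0$ is $mN\,F_0(X)$. ∎

**Lemma 4** (Soundness). *Suppose that $\Omega(\mathfrak g)\le\Omega(\mathfrak b\otimes I_m)+o(\omega)$ along a sequence with $\varepsilon\to0$ and $\omega\to\infty$. Then the game has strategies whose winning probability tends to one.*

*Proof.* Below, $c$ denotes positive constants that do not change along the sequence.

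**The base problem forces $w\ne0$.** For each $k$ with $|h_k|\le\frac1{16}$, replace the $k$th block of $P_0$ by the projection $\frac14\left(\begin{smallmatrix}3&\sqrt3\\\sqrt3&1\end{smallmatrix}\right)$. Each replacement contributes
$$|h_k|-\tfrac12+\tfrac14+\tfrac{3\mu}{16}\le-\tfrac18$$
to $F_0$. By (15), $\Omega(\mathfrak b\otimes I_m)\le-c\omega$.

Choose $X$ with $F_{\mathfrak g}(X)\le\Omega(\mathfrak g)+1$. The hypothesis gives $\operatorname{Pen}(X)=o(\omega)$ and $F_0(X)\le-c\omega$. By (16), $E(X)+\|X\|^2=O(\omega)$.

Put $p=P_0+a$ and $q=P_0+b$. The identity $P^2=P$ gives $ww^\top=p-p^2$ and $w^\top w=q-q^2$. Since $\operatorname{tr}(pq)\le\operatorname{tr}q$,
$$\operatorname{tr}(p-q)\le\operatorname{tr}p+\operatorname{tr}q-2\operatorname{tr}(pq)=\|p-q\|^2+2\|w\|^2 .$$
Thus $F_0(X)\ge-2\|w\|^2$, and so $\|w\|^2\ge c\omega$.

By (13), $\operatorname{tr}(w^\top w|h|)\le E(X)=O(\omega)$. For a large fixed $L$, at least half the trace of $w^\top w$ therefore lies on the subspace $|h|\le L$. That subspace has dimension $O(\omega)$, so Cauchy–Schwarz gives
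$$\|w^\top w\|^2\ge c\omega. \tag{19}$$

**Approximate relations.** Write $\approx$ for equality up to $o(\sqrt\omega)$ in Frobenius norm. All operators below have bounded operator norm, so these relations may be multiplied.

Since the penalty is $o(\omega)$, we have $w\approx\tilde w:=\Pi_{\mathbb S}w$. For the same reason, $p$ and $q$ are approximately of the form $I_m\otimes x$, and so are $ww^\top$ and $w^\top w$. Let $u_0,u_i$ be the operator-valued coordinates of $\tilde w$, and put $\varrho=u_0^\top u_0$. Then $\tilde w^\top\tilde w\approx I_m\otimes\varrho$ and $\tilde w\tilde w^\top\approx I_m\otimes u_0u_0^\top$. Their $2\times2$ blocks give
$$u_i^\top u_i\approx\varrho,\qquad u_iu_i^\top\approx u_0u_0^\top,\qquad u_0^\top u_i\approx u_i^\top u_0 .$$

Put $z_i=u_0^\top u_i$. Then
$$z_i^2\approx z_iz_i^\top\approx\varrho^2,\qquad z_i\varrho\approx u_0^\top u_iu_i^\top u_i\approx\varrho z_i .$$
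The symmetric operators $Y_i=\frac14(z_i+z_i^\top+2\varrho)$ therefore satisfy
$$[Y_i,\varrho]\approx0,\qquad Y_i^2\approx\varrho Y_i .$$
They also satisfy (18) exactly, with $Y_i$ in place of $f_i$ and $\varrho$ in place of $u_0$.

**A spectral cutoff.** We have $\operatorname{tr}\varrho=O(\omega)$, and $\|\varrho\|^2\ge c\omega$ by (19). So for some fixed $\theta_0>0$, at least $c\omega$ eigenvalues of $\varrho$ exceed $\theta_0$. In an eigenbasis of $\varrho$,
$$\int_0^\infty\big\|[\mathbf 1[\varrho>\theta],Y_i]\big\|^2d\theta=\sum_{k,l}(Y_i)_{kl}^2\,|\varrho_k-\varrho_l|\le\|Y_i\|\,\|[\varrho,Y_i]\|=o(\omega).$$
Choose $\theta\in[\theta_0/2,\theta_0]$ so that $Q=\mathbf 1[\varrho>\theta]$ satisfies $[Q,Y_i]\approx0$ for all $i$. Its rank $N$ is finite and at least $c\omega$.

Let $g=Q\max(\varrho,\theta_0/2)^{-1/2}$. The second factor is a bounded Lipschitz function of $\varrho$, so $[g,Y_i]\approx0$. Also $g^2\varrho=Q$. On the range of $Q$, the symmetric matrices $E_i=gY_ig$ satisfy
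$$E_i^2\approx E_i\quad(i\in\mathbb I^+),\qquad\sum_{i\in\text{class}}E_i=I,\qquad E_{(i,i')}=E_i+E_{i'} .$$

**Rounding.** For a forbidden pair, these relations give $\operatorname{tr}(E_iE_{i'})=o(N)$. Hence $\|E_iE_{i'}\|^2=\operatorname{tr}(E_i^2E_{i'}^2)=o(N)$. This includes distinct elements of one class.

Number the elements of a class $1,\dots,\ell$, and put $T=\sum_ii\,E_i$. For every polynomial $\phi$,
$$\Big\|\phi(T)-\sum_i\phi(i)E_i\Big\|^2=o(N).$$
Apply this to $\prod_i(z-i)$ and to the Lagrange polynomials on $\{1,\dots,\ell\}$. It follows that rounding the eigenvalues of $T$ to the nearest of $1,\dots,\ell$ gives projections that sum to $I$ and lie within $o(\sqrt N)$ of the $E_i$. Doing this for every class gives a strategy that loses with probability $o(1)$. ∎

### C.5 The Reduction

Adding zero channels does not change $\Lambda$, so we may take $D=2$. Suppose that $\Lambda$ is computable.

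Given a Turing machine, form the game of Fact 1 and the systems $\mathfrak b$ and $\mathfrak g$. For each $n$, apply Cor. 1 to both systems with $\eta=1/n$ and a common $\varepsilon\le1/n$. Consider the inequality
$$v(\mathfrak g)\le m\,v(\mathfrak b)+(m+1)/n. \tag{20}$$

If the machine halts, Lemma 3 gives (20) for every $n$. Here we use that Cor. 1 holds for every $N$, since the dimension of the perfect strategy is unknown.

Conversely, suppose that (20) holds for every $n$. For each $n$, choose $t$ so small that $\omega\ge n$ and
$$\Omega(\mathfrak g)/\omega\le v(\mathfrak g)+2/n,\qquad\Omega(\mathfrak b\otimes I_m)/\omega\ge m\,\big(v(\mathfrak b)-2/n\big).$$
Then Lemma 4 applies, and by Fact 1 the machine halts.

So the machine runs forever exactly when (20) fails for some $n$. A failure is a strict inequality between computable numbers, and it can be detected in finite time. The non-halting machines would then be recursively enumerable, which is false. ∎
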